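# The Lady in the Lake with Finitely Many Looks: A Sharp $n^{-3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lady in the Lake game a swimmer, $L$, tries to land as far as possible from a faster runner, $M$, on the shore of a circular lake. Its known solution leads $L$ along a Focal Line to the antipodal point, and requires her to know $M$'s control at every instant. This paper determines how far that requirement can be relaxed. We allow $L$ to observe $M$'s position only $n$ times, at moments of her choosing, and ask what a deterministic strategy can guarantee. For every speed ratio that permits escape and every start below the classical barrier, the best strategy loses $(K+o(1))n^{-3/2}$ in terminal angle. From any start other than the antipodal point, that point can be approached to within an angle $(K_0+o(1))n^{-3/2}$ and no closer. The two constants depend on neither the speed ratio nor the start. They are given exactly by one orbit of a Lotka–Volterra system; numerically, $K\approx8.36$ and $K_0\approx4.73$. We also find the rate of the loss from all remaining starts, and the asymptotics of the critical speed ratio.

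## 1. Introduction

A Lady, $L$, swims with speed $\mu<1$ in a lake of radius one, while a Man, $M$, runs along the shore with speed one. She wants their angular separation at her landing to be large, and he wants it to be small.

The puzzle was popularized by Gardner [1] and is solved as a differential game by Başar and Olsder [2]. Abel et al. [3], who trace it to Guy, prove that the classical critical speed ratio is optimal in a rigorous model of continuous play. From a large part of the state space, $L$ should first swim to the *antipodal point* $E$, which lies opposite $M$ at radius $\mu$. Von Moll and Pachter [4] gave the min-max time trajectories to $E$. All of them finish along a Focal Line (FL), on which $L$ stays exactly opposite $M$.

As noted in [4], the FL strategy needs $M$'s instantaneous control. It is argued there informally that $M$ cannot profit from this. We make the issue quantitative by giving $L$ only $n$ looks at $M$'s position, and ask:

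1. How close to $E$ can she be sure to come, and must she take longer than in [4]?
2. How much terminal separation does she lose?
3. How much faster must she be to escape at all?

This paper answers these questions as $n\to\infty$, for deterministic strategies and worst-case guarantees. Unless she starts at $E$, she misses it by $(K_0+o(1))n^{-3/2}$, and she can achieve this within $o(1)$ of the time in [4]. From below the classical barrier she loses $(K+o(1))n^{-3/2}$ at the shore, whereas equally spaced looks lose at least a constant times $1/n$. For a start at the center, the critical speed ratio rises by about $0.40\,n^{-3/2}$. The $n^{-3/2}$ lower bounds allow adaptive look times and unlimited playing time. The matching strategies fix their look times in advance.

Pursuit with few or costly observations goes back at least to Melikyan [5] and to Bernhard and Pourtallier [6]; see [7] for a linear-quadratic version. The closest works are those of Aleem, Nowzari and Pappas [8] and Maity [9], on simple pursuit in the open plane. We use the observation budget of [9]. Our rule for when to look is an angular version of Proposition 1 there, in which the pursuer goes to the last observed position and then looks again. In those games each look shrinks the distance by a fixed factor, so logarithmically many looks give any accuracy. In the lake the corresponding factor tends to one at $E$, and this produces a power law. To our knowledge, no bound on the number of observations needed in the lake has been given before.

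The exponent has a simple explanation. Near $E$, radial offsets of order $\lambda^2$ go with angular offsets of order $\lambda^3$ and a passage time of order $\lambda$. The time between looks cannot exceed the angular offset that $L$ will tolerate, so the passage costs about $\lambda^{-2}$ looks. To prove this and find the constants, we solve a limiting optimal control problem by a field of extremals and a verification function, in the manner of Isaacs [10].

Section 2 recalls the classical solution and defines the games. Section 3 contains the new results, which are collected in Section 3.5. Section 4 concludes. We write $x^+=\max\{x,0\}$, and $f\sim g$ when $f/g\to1$.

## 2. The Scenario with Finitely Many Looks

Let $r$ be $L$'s distance from the center and $\theta\in[0,\pi]$ her angular separation from $M$. We use the variables
$$\rho=r/\mu,\qquad R=1/\mu,\qquad e=\pi-\theta,$$
and call $e$ the *lag*. It is the angle between $L$'s bearing and the direction opposite $M$. In these units $L$ has speed at most 1, $M$ has angular speed at most 1, the shore is $\rho=R$, and $E$ is the state $(\rho,e)=(1,0)$. The initial state is $(\rho_0,e_0)$ with $\rho_0<R$. At the center we set $e=0$.

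Define $b(\rho)=0$ for $\rho\le1$, and for $\rho\ge1$ define
$$b(\rho)=\sqrt{\rho^2-1}-\cos^{-1}(1/\rho),\qquad \beta(\rho)=b'(\rho)=\sqrt{1-\rho^{-2}}.$$
The Value of the classical game [2], [4, Section 2] is
$$V=\theta_T+\big(b(\rho_0)-e_0\big)^+,\qquad \theta_T=\pi-b(R).\tag{1}$$
We assume throughout that $\mu_{\rm crit}<\mu<1$, where $\mu_{\rm crit}\approx0.21723$ is the zero of $\theta_T$. A state is *below the barrier* if $\rho<1$ or $e>b(\rho)$. As $y\downarrow0$,
$$b(1+y)\sim h(y),\qquad\text{where } h(y)=\tfrac13(2y^+)^{3/2}.\tag{2}$$

The FL is the set $\{0<\rho\le1,\ e=0\}$. On it $L$ turns at angular rate 1 and $\dot\rho=\sqrt{1-\rho^2}$. The equilibrium trajectories of [4] are of two kinds.

- $L$ swims radially to the center and then follows the FL.
- $L$ swims along a segment that avoids the center, joins the FL at some $\rho<1$, and follows it. Her polar angle $\varphi$ is nondecreasing, and the lag satisfies $e\ge0$ and $\dot e=1-\dot\varphi$.

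Their duration is denoted $t_f^*$; from the center it is $\pi/2$. We use only this description of the trajectories, and not their optimality.

In an *$n$-look strategy*, $L$ always knows the time and her own position. She learns $M$'s exact position at $t_0=0$ and at no more than $n$ further times $t_1<t_2<\cdots$. At $t_k$ she chooses her path up to the next look or the end of play, including its duration, as a deterministic function of what she has seen. The corresponding closed time interval is a *leg*, so there are at most $n+1$ legs. We consider two games.

- In the *landing game*, play ends when $\rho=R$, and never landing scores 0. Let $V_n$ be the supremum of the terminal separations that $n$-look strategies guarantee against all motions of $M$. The *loss* is $\varepsilon_n=V-V_n\ge0$.
- In the *approach game*, $L$ must stop on the circle $\rho=1$, and failing to do so counts as lag $\pi$. The *miss* $m_n$ is the infimum of the final lags that $n$-look strategies guarantee.

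## 3. The Cost of Finitely Many Looks

### 3.1 Looks and Lag

We first show that, near $\rho=1$, the number of looks is essentially $\int dt/e$.

**Lemma 1.** *Fix an $n$-look strategy that always terminates. There is a motion of $M$, with termination time $T$, and a locally Lipschitz function $z(t)\in[0,\pi]$, defined wherever $\rho(t)>0$, such that:*

1. *$z=e$ at time 0, at each look, and at $T$;*
2. *$z(t)\ge\min\{\pi,t-t_k\}$ on the leg starting at $t_k$;*
3. *almost everywhere $|\dot z|\le1+1/\rho$, and $\dot z\ge1-\sqrt{1-\dot\rho^2}/\rho$ where $z<\pi$.*

*Proof.* On the leg starting at $t_k$, let $\alpha(t)\in[0,\pi]$ be the angle between $L$'s bearing and the direction opposite $M(t_k)$. Put
$$z(t)=\min\{\pi,\ \alpha(t)+t-t_k\}.$$
The endpoint of the leg is determined at time $t_k$. Let $M$ run so that the direction opposite him recedes from the bearing of that endpoint, stopping if the angle reaches $\pi$. If the endpoint is the center, let him stand still. At the end of the leg the true lag then equals $z$, so $z$ is continuous across looks. The remaining claims follow from $\alpha\ge0$ and $\dot\rho^2+\rho^2\dot\alpha^2\le1$. ∎

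We call this the *worst play* of the strategy. Along it, put $y=1-1/\rho$. Where $z<\pi$, property 3 gives
$$\dot z\ge y+\tfrac12\rho^3\dot y^2,\tag{3}$$
$$\dot z\mp\beta\dot\rho\ge\tfrac12(\dot\rho\mp\beta)^2\qquad(\rho\ge1).\tag{4}$$
For (3), use $\sqrt{1-\dot\rho^2}\le1-\dot\rho^2/2$. For (4), note that $1\mp\beta\dot\rho-\sqrt{1-\dot\rho^2}/\rho$ is half the squared distance between the unit vectors $(\dot\rho,\sqrt{1-\dot\rho^2})$ and $(\pm\beta,1/\rho)$.

Suppose a strategy guarantees separation $\theta_1>0$ in the landing game. Let $t_*$ be the last time in its worst play with $\rho=1$, or $t_*=0$ if there is none. On $[t_*,T]$ we have $\rho\ge1$, so $z$ is nondecreasing and $z\le z(T)\le\pi-\theta_1$. By (4),
$$\Lambda:=z-b(\rho)\ \text{ is nondecreasing and at most }\theta_T-\theta_1\text{ on }[t_*,T].\tag{5}$$

**Lemma 2.** *Suppose that $z<\pi$ and $y\ge-\gamma$ on an interval $[t',t'']$ of the worst play, where $\gamma\ge0$. Let $w=z+\delta$ with $\delta>0$. Then*
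$$\int_{t'}^{t''}\frac{dt}{w}\le(1+\gamma)(n+1)+\ln\frac{w(t'')}{w(t')}.$$

*Proof.* Let $[c,d]$ be the part of the interval in one leg. There $w(t)\ge t-c$ by Lemma 1, and $w(t)\ge w(c)-\gamma(t-c)$ by (3). Hence $w(t)\ge\max\{m,t-c\}$, where $m=w(c)/(1+\gamma)$. In particular $w(d)\ge\max\{m,d-c\}$, so
$$\int_c^d\frac{dt}{w}\le\int_0^{w(d)}\frac{dx}{\max\{m,x\}}=1+\ln(1+\gamma)+\ln\frac{w(d)}{w(c)}.$$
Now sum over the legs. ∎

For the converse, define a *plan* to be a pair of Lipschitz functions $\rho(t),\varphi(t)$ on a finite interval with
$$\rho(0)=\rho_0,\qquad\dot\varphi\ge0,\qquad\dot\rho^2+\rho^2\dot\varphi^2\le1,$$
together with a positive function $\bar e(t)$ satisfying $\bar e(0)\ge e_0$ and $d\bar e=dt-d\varphi$. Its look times are defined recursively: $t_{k+1}$ is the first time at which $\varphi(t)-\varphi(t_k)=\bar e(t_k)$.

**Lemma 3.** *A plan has finitely many look times. Using them, $L$ can follow the planned radius and guarantee $e\le\bar e$ throughout. An arc of the plan on which $d\bar e\le c\,d\varphi$, with $c\ge0$, contains at most*
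$$1+(1+c)\int\frac{d\varphi}{\bar e}$$
*looks.*

*Proof.* Between successive looks $\varphi$ grows by at least $\min\bar e>0$, which proves finiteness.

Suppose $L$ observes a lag $d\le\bar e(t_k)$ at $t_k$. Write $\Delta\varphi=\varphi(t)-\varphi(t_k)$. During the leg she turns by $\min\{d,\Delta\varphi\}$ towards the direction opposite $M(t_k)$. This respects her speed limit. Since $\Delta\varphi\le\bar e(t_k)$,
$$e(t)\le(d-\Delta\varphi)^++t-t_k\le\bar e(t_k)-\Delta\varphi+t-t_k=\bar e(t).$$

Finally, between two successive looks in the arc we have $\bar e\le(1+c)\bar e(t_k)$. Each such leg therefore contributes at least $1/(1+c)$ to the integral. ∎

One plan is used repeatedly. A *tangent arc* follows the classical outward path, along a tangent to the circle $\rho=1$. With $x=\sqrt{\rho^2-1}$, it satisfies
$$dt=dx,\qquad d\varphi=\frac{dx}{1+x^2},\qquad d\bar e=db=x^2\,d\varphi.\tag{6}$$
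Thus $\bar e-b$ is a constant $\delta$ along it. Also $(1+x^2)b\ge x^3/3$, because $b=\int_0^x v^2(1+v^2)^{-1}dv$. If $\delta>0$, Lemma 3 shows that a tangent arc from $x=x_0$ to the shore contains at most
$$1+R^2\int_{x_0}^\infty\frac{dx}{\delta+x^3/3}\tag{7}$$
looks.

### 3.2 The Limit Problem at the Antipodal Point

Inequality (3) and Lemmas 2 and 3 lead to the problem
$$\text{minimize }\int\frac{ds}{e}\quad\text{subject to}\quad\frac{dy}{ds}=u,\qquad\frac{de}{ds}=y+\frac{u^2}{2}.\tag{8}$$
The scaling $(s,u,y,e)\mapsto(\nu s,\nu u,\nu^2y,\nu^3e)$ preserves the dynamics and multiplies the cost by $\nu^{-2}$.

#### 3.2.1 The Optimal Trajectory

In scale-invariant variables, the first-order conditions for (8) become the Lotka–Volterra system
$$\xi'=\xi(1-2\eta),\qquad\eta'=\eta(3-\xi-\eta),\tag{9}$$
where the prime denotes $d/d\tau$. We do not rely on this derivation. Instead we start from (9) and verify everything that is needed.

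**Lemma 4.** *One branch of the unstable manifold of the saddle $(5/2,1/2)$ of (9) lies in the triangle*
$$\mathcal T=\{\xi>0,\ \eta>1/2,\ \xi+\eta<3\}.$$
*Along it $\xi$ decreases, $\eta$ increases, and $(\xi,\eta)\to(0,3)$ as $\tau\to\infty$.*

*Proof.* The eigenvalues at the saddle are $(-1\pm\sqrt{41})/4$. The unstable eigenvector $(-5,(\sqrt{41}-1)/4)$ points into $\mathcal T$. The line $\xi=0$ is invariant, and on the other two open sides the field points strictly inward. Inside $\mathcal T$ we have $\xi'<0<\eta'$. The orbit therefore converges to an equilibrium with $\eta>1/2$, and the only one is $(0,3)$. ∎

Along this orbit, let $u>0$ solve $u'=(1-\xi/2)u$, and put
$$e=\frac{u^3}{\eta},\qquad a=\frac{\xi u^2}{2\eta},\qquad y=\frac{u^2}{2}-a,\qquad W=\frac{3+\xi-\eta}{2a},\qquad ds=u\,d\tau.$$
Differentiation gives
$$a'=-\eta a,\qquad e'=(\eta-\xi/2)e,\qquad y'=u^2,\qquad W'=\eta/u^2.\tag{10}$$
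So the curve $\Gamma=(y,e)$ obeys the dynamics in (8), and $dW/ds=1/e$. Moreover, $u$ grows exponentially at both ends of the orbit, and
$$\Big(\frac y{u^2},\frac e{u^3}\Big)\to(-2,2)\ \text{ as }\tau\to-\infty,\qquad\Big(\frac y{u^2},\frac e{u^3}\Big)\to\Big(\frac12,\frac13\Big)\ \text{ as }\tau\to\infty.\tag{11}$$

The orbit meets the diagonal $\xi=\eta$ once, at a point $(\eta_0,\eta_0)$. This is where $y=0$. Define
$$K_0=\frac{3^{3/2}}{\eta_0},\qquad K=\lim_{\tau\to\infty}\sqrt{\frac{(3-\eta)^5}{3\,\xi^3}}.\tag{12}$$

**Lemma 5.** *At the point of $\Gamma$ with $y=0$ we have $eW^{3/2}=K_0$. As $\tau\to\infty$, both $W$ and $\ell=e-h(y)$ have finite positive limits. The limit in (12) exists, and $\ell W^{3/2}\to K$.*

*Proof.* The definitions give
$$eW^{3/2}=\eta^{1/2}\Big(\frac{3+\xi-\eta}{\xi}\Big)^{3/2},\tag{13}$$
which proves the first claim. By (10), $W$ is positive, increasing and bounded. For $y>0$,
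$$0\le\ell'=\tfrac u2\big(u-\sqrt{2y}\big)^2\le2a^2/u.$$
This is integrable because $a$ decays exponentially. Since $\ell>0$ at $y=0$, its limit is finite and positive.

Next,
$$\ell/e=1-\tfrac\eta3(1-\xi/\eta)^{3/2}=(3-\eta)/3+O(\xi).$$
Also $\xi e=2ua\to0$, because $(ua)'/(ua)\to-2$. Hence $\xi=o(\ell/e)$, so $\ell/e\sim(3-\eta)/3$ and $\xi=o(3-\eta)$. Multiplying (13) by $\ell/e$ finishes the proof. ∎

*Remark 1.* Numerical integration of (9) gives $\eta_0\approx1.099$, $K_0\approx4.73$ and $K\approx8.36$. These decimals are not certified, and no proof uses them.

#### 3.2.2 The Flowfield and the Verification Function

Let $\Omega=\{(y,e):e>h(y)\}$.

**Lemma 6.** *The function $W$ extends from $\Gamma$ to a positive $C^1$ function on $\Omega$ with these properties:*

1. *$W(\nu^2y,\nu^3e)=\nu^{-2}W(y,e)$ for $\nu>0$, and $W$ is decreasing in $e$.*
2. *For each $c>0$, $W$ is bounded on $\Omega\cap\{y\le0,\ |y|+e\ge c\}$.*
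3. *If a Lipschitz path starts in $\Omega$ and satisfies $e>0$ and $de/ds\ge y+\frac12(dy/ds)^2$, then it stays in $\Omega$, and $dW/ds\le1/e$ almost everywhere along it.*

*Proof.* We construct $W$ so that at each point there are numbers $u$ and $q>0$ with
$$\nabla W=q\,(u,-1),\qquad q\,(u^2/2-y)\le1/e.\tag{14}$$

*The region covered by scaled copies of $\Gamma$.* Let $\sigma=ye^{-2/3}$. Along $\Gamma$, the derivative $d\sigma/ds$ has the sign of
$$3ue-2y\Big(y+\frac{u^2}2\Big)=\frac{u^4}{\eta^2}\Big[3\eta-(\eta-\xi)\Big(\eta-\frac\xi2\Big)\Big].$$
The bracket is concave in $\xi$. It equals $\eta(3-\eta)$ at $\xi=0$ and $3(\eta-\frac12)(3-\eta)$ at $\xi=3-\eta$, so it is positive in $\mathcal T$. By (11), $\sigma$ increases from $-2^{1/3}$ to $3^{2/3}/2$. The latter value corresponds to the curve $e=h(y)$.

The scaled copies of $\Gamma$ therefore foliate $\Omega_+=\Omega\cap\{\sigma>-2^{1/3}\}$ smoothly. Extend $W$ and $u$ to $\Omega_+$ by scaling. The covector $(u,-1)/(ae)$ takes the value $1/e$ on the tangent vector $(u,y+u^2/2)$. It takes the value $-2W$ on the scaling vector $(2y,3e)$. These two vectors are independent, so this covector is $\nabla W$. Thus (14) holds on $\Omega_+$, with equality.

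*The remaining region.* The rest of $\Omega$ consists of the points with $y=-2u^2$ and $0<e\le2u^3$ for some $u>0$. There define
$$W=\Big(\frac{10}{3e+4u^3}\Big)^{2/3}.$$
Then $\nabla W=q(u,-1)$ with $q=2\cdot10^{2/3}(3e+4u^3)^{-5/3}$, and $u^2/2-y=5u^2/2$. The inequality in (14) becomes the arithmetic–geometric mean inequality
$$\tfrac15(3e+2\cdot2u^3)\ge e^{3/5}(2u^3)^{2/5}.$$
At the common boundary point $(-2,2)$, both definitions give $W=1$ and $\nabla W=(1,-1)/5$. For $\Omega_+$ this follows by scaling to $u=1$ and letting $(\xi,\eta)\to(5/2,1/2)$. By scaling, $W$ is $C^1$ on $\Omega$.

*The three properties.* Property 1 is now clear. Property 2 follows by scaling, since $W$ extends continuously to $\{y<0,\ e=0\}$. For property 3, write $p=dy/ds$. Where $y>0$,
$$\frac{d}{ds}\big(e-h(y)\big)\ge\tfrac12\big(p-\sqrt{2y}\big)^2\ge0,$$
so the path stays in $\Omega$. By (14),
$$\frac{dW}{ds}\le q\Big(up-\frac{p^2}2-y\Big)\le q\Big(\frac{u^2}2-y\Big)\le\frac1e.\qquad∎$$

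### 3.3 The Lower Bound

**Proposition 1.** *Fix $\kappa>0$ and an initial state other than $E$. Suppose that, for infinitely many $n$, the worst play of some $n$-look strategy has a time $t_*$ with $\rho(t_*)=1$ and $z(t_*)\le\kappa n^{-3/2}$. Then $\kappa\ge K_0$.*

*Suppose in addition that, from $t_*$, these plays go on to a fixed radius greater than 1 while keeping $\rho\ge1$ and $z-b(\rho)\le\kappa n^{-3/2}$. Then $\kappa\ge K$.*

*Proof.* Put $\lambda=n^{-1/2}$. Fix $\gamma\in(0,1/2)$ so small that the initial state lies outside the box $Q=\{|y|\le\gamma,\ z\le\gamma\}$, and take $n$ large.

*The starting time.* Let $[t_a,t_*]$ be the longest interval ending at $t_*$ on which the play is in $Q$. At $t_a$, either $|y|=\gamma$ or $z=\gamma$. If $y(t_a)\le0$, put $t'=t_a$. Otherwise let $t'$ be the first later time with $y=0$. In that case (4), with the lower signs, gives $z(t')\ge z(t_a)+b(\rho(t_a))$. In both cases
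$$y(t')\le0,\qquad|y(t')|+z(t')\ge c_\gamma>0,\tag{15}$$
where $c_\gamma$ does not depend on $n$.

*The ending time.* For the first claim take $Y=0$. For the second fix any $Y>0$. Let $t''\ge t_*$ be the first time with $y=Y\lambda^2$. By (2), on $[t_*,t'']$ we have
$$z\le\lambda^3\big(\kappa+h(Y)+o(1)\big).$$
In particular, the play stays in $Q$ on all of $[t',t'']$.

*The comparison.* Put $g=(1+\gamma)^{3/2}$ and $w=z+\lambda^4$. In $Q$ we have $\rho^3\ge g^{-2}$. By (3), the path $(y,gw)$, parametrized by $s=gt$, satisfies the hypotheses of property 3 of Lemma 6. Therefore
$$W\big(Y\lambda^2,gw(t'')\big)\le W\big(y(t'),gw(t')\big)+\int_{t'}^{t''}\frac{dt}{w}.$$
The first term on the right is bounded independently of $n$, by (15) and property 2. Since $n^{-2}\le w\le2$, Lemma 2 bounds the integral by $(1+\gamma)(n+1)+\ln(2n^2)$. Divide by $n$, use property 1, and let $n\to\infty$. This gives
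$$W\big(Y,g(\kappa+h(Y))\big)\le1+\gamma.$$
Letting $\gamma\to0$, we obtain
$$W\big(Y,\kappa+h(Y)\big)\le1.\tag{16}$$

By Lemma 5 and scaling, $W(0,\kappa)=(K_0/\kappa)^{2/3}$. This proves the first claim.

If $\kappa<K$, Lemma 5 provides a point of $\Gamma$ with $y>0$ and $\ell W^{3/2}>\kappa$. This product is invariant under scaling. Scale the point so that $\ell=\kappa$. Then $W>1$ there, which contradicts (16). ∎

### 3.4 A Matching Strategy

**Proposition 2.** *From any initial state there are $n$-look strategies, with look times fixed in advance, that achieve either of the following.*

1. *$L$ stops on $\rho=1$ with lag at most $(K_0+o(1))n^{-3/2}$. If an equilibrium trajectory of [4] of duration $t_f^*$ starts at the initial state, she can do so by time $t_f^*+o(1)$.*
2. *$L$ lands with lag at most $b(R)+(K+o(1))n^{-3/2}$. The $o(1)$ is uniform for $R$ in compact subsets of $(1,\infty)$.*

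*Proof.* Claim 1 is trivial at $E$. In all other cases, fix a small $v_0\in(0,1/2)$. Fix also points $(y_1,e_1)$ and $(y_2,e_2)$ of $\Gamma$ with $y_1<0\le y_2$, and let $W_2,\ell_2$ be the values of $W,\ell$ at the second. For small $\lambda>0$ we build a plan from the following arcs and apply Lemma 3.

*Arc 1: to the FL and along it.* Take a trajectory of either kind in Section 2. The first kind is available from every state: $L$ swims to the center, looks once, and begins the plan there. Follow the trajectory with $\bar e$ equal to its lag plus $v_0^3$. Stop on the FL at $\rho=1-2v_0^2$, which lies beyond the entry point when $v_0$ is small. The number of looks on this arc does not depend on $\lambda$.

*Arc 2: tightening the lag.* Let $v$ decrease from $v_0$ to $v_1=\lambda\sqrt{|y_1|/2}$, with
$$\rho=1-2v^2,\qquad\bar e=v^3,\qquad d\varphi=-4\,dv.$$
Then $d\rho/d\varphi=v$ and $dt/d\varphi=1-\frac34v^2$. The speed limit holds because
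$$\big(1-\tfrac34v^2\big)^2-(1-2v^2)^2-v^2=\tfrac32v^2-\tfrac{55}{16}v^4\ge0.$$
The arc lasts at most $4v_0$. Since $\bar e$ decreases, it contains at most
$$1+\int_{v_1}^\infty\frac{4\,dv}{v^3}=1+\frac{4}{\lambda^2|y_1|}$$
looks. Because $\Gamma\subset\Omega_+$, we have $v_1^3<\lambda^3e_1$. Now let $L$ rest until $\bar e=\lambda^3e_1$. This uses no looks.

*Arc 3: the scaled copy of $\Gamma$.* Between the two chosen points, put $\rho=1+\lambda^2y(s)$ and $d\varphi=\lambda\,ds$, and move at full speed. Then
$$\frac{d\bar e}{d\varphi}=\sqrt{\rho^2+\lambda^2u^2}-1=\lambda^2\Big(y+\frac{u^2}2\Big)+O(\lambda^4),$$
so $\bar e=\lambda^3e(s)+O(\lambda^5)$. On this part of $\Gamma$ we have $\int ds/e\le W_2$. The arc therefore contains at most $\lambda^{-2}(W_2+o(1))$ looks, and it lasts $O(\lambda)$.

For claim 1, take $y_2=0$ and stop here. Fix any $A>W_2+4/|y_1|$ and put $\lambda=(A/n)^{1/2}$. For large $n$ the plan uses at most $n$ looks, and it ends with lag at most $(e_2A^{3/2}+o(1))n^{-3/2}$. If Arc 1 follows the equilibrium trajectory, the plan ends by time $t_f^*+4v_0+o(1)$. Now let $v_0\to0$, $y_1\to-\infty$ and $A\to W_2$, sufficiently slowly as $n$ grows. Since $e_2W_2^{3/2}=K_0$, claim 1 follows.

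*Arc 4: to the shore.* For claim 2, take $y_2>0$ and append a tangent arc. By (2), along it
$$\bar e-b=\lambda^3(\ell_2+o(1))>0.$$
It starts at $x_0^2\ge2\lambda^2y_2$, so by (7) it contains at most $1+R^2/(\lambda^2y_2)$ looks. Fix
$$A>W_2+4/|y_1|+R^2/y_2$$
and put $\lambda=(A/n)^{1/2}$. For large $n$ the plan uses at most $n$ looks and lands with lag at most $b(R)+(\ell_2A^{3/2}+o(1))n^{-3/2}$. By Lemma 5, letting $y_1\to-\infty$ and $y_2\to\infty$ allows $\ell_2A^{3/2}$ to be as close to $K$ as we wish. The estimates are uniform for $R$ in compact subsets of $(1,\infty)$. ∎

### 3.5 Full Solution

The first theorem concerns the game of reaching the antipodal point.

**Theorem 1.** *From every initial state other than $E$,*
$$m_n\sim K_0\,n^{-3/2}.$$
*In particular, no finite number of looks guarantees arrival at $E$. If an equilibrium trajectory of [4] of duration $t_f^*$ starts at the initial state, this accuracy is attainable by time $t_f^*+o(1)$.*

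*Proof.* For the lower bound, apply Proposition 1 with $t_*$ equal to the stopping time. The rest is claim 1 of Proposition 2. ∎

The second theorem covers every initial state of the landing game.

**Theorem 2.** *Fix $\mu\in(\mu_{\rm crit},1)$ and an initial state inside the lake. As $n\to\infty$:*

1. *Below the barrier, $\varepsilon_n\sim K\,n^{-3/2}$.*
2. *At $E$, $\varepsilon_n=\Theta(n^{-3/2})$.*
3. *If $\rho_0>1$ and $e_0=0$, then $\varepsilon_n^{1/n}\to\rho_0^{-2}$.*
4. *If $0<e_0\le b(\rho_0)$, then $\varepsilon_n=0$ for all large $n$.*

*Proof.* *Case 1.* Here $V=\theta_T$, and Proposition 2 gives the upper bound. Suppose that loss $\kappa n^{-3/2}$ is guaranteed for infinitely many $n$. If the worst play never met $\rho=1$, then (5) would give $0<e_0-b(\rho_0)\le\kappa n^{-3/2}$, which is false for large $n$. So $\rho(t_*)=1$. Now (5) supplies the hypotheses of Proposition 1, and $\kappa\ge K$.

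*Case 2.* A tangent arc from $E$ with $\bar e(0)=\varepsilon$ loses at most $\varepsilon$. By (7) it uses $O(\varepsilon^{-2/3})$ looks.

Conversely, suppose a small loss $\varepsilon>0$ is guaranteed. Let $t''$ be the first time after $t_*$ with $y=\varepsilon^{2/3}$. By (2), (5) and $h(1)<1$, we have $z\le2\varepsilon$ on $[t_*,t'']$. By (3) and the Cauchy–Schwarz inequality,
$$\varepsilon^{4/3}\le(t''-t_*)\int_{t_*}^{t''}\dot y^2\,dt\le4\varepsilon\,(t''-t_*).$$
Lemma 2, with $\gamma=0$ and $\delta=\varepsilon$, then gives $\varepsilon^{-2/3}/12\le n+1+\ln3$.

*Case 3.* Take $n$ large and use a tangent arc with $\bar e(0)=5\rho_0^{-2n}\le1$. By (1) it loses at most $\bar e(0)$. By (6), $\bar e(t_{k+1})\ge\rho_0^2\,\bar e(t_k)$. Since $\bar e\le1+\pi<5$ throughout, it uses fewer than $n$ looks.

Conversely, suppose a loss $\varepsilon\in(0,b(\rho_0))$ is guaranteed. By (5), $\Lambda\le\varepsilon-b(\rho_0)<0$ on $[t_*,T]$. So the worst play never meets $\rho=1$, and $\Lambda$ increases by at most $\varepsilon$ in total.

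Fix $\gamma>0$ with $p:=\rho_0^{-2}-2\gamma>0$. Choose $\rho_1\in(\rho_0,R)$ with $\rho_1^{-2}\ge\rho_0^{-2}-\gamma$, and put $c=1+1/(2\gamma)$. By (4),
$$|\dot\rho-\beta|\le\gamma+\frac{(\dot\rho-\beta)^2}{4\gamma}\le\gamma+\frac{\dot\Lambda}{2\gamma}.$$
Until $\rho$ first reaches $\rho_1$, it follows that
$$\dot z=\beta\dot\rho+\dot\Lambda\le\beta^2+\gamma+c\dot\Lambda\le1-p+c\dot\Lambda.$$
Integrate within a leg and use $t-t_k\le z(t)$ to get $p\,z(t)\le z(t_k)+c\varepsilon$. Since $z(0)=0$ and $\Lambda$ is nondecreasing, on arrival at $\rho_1$ we have
$$0<b(\rho_1)-b(\rho_0)\le z\le c\varepsilon\,(n+1)\,p^{-(n+1)}.$$
Thus $\liminf\varepsilon_n^{1/n}\ge p$. Now let $\gamma\to0$.

*Case 4.* A tangent arc with $\bar e(0)=e_0>0$ attains (1), and it has finitely many looks by Lemma 3. ∎

**Corollary 1.** *Let $\mu_n$ be the infimum of the speed ratios for which $V_n>0$ from the center. Then*
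$$\mu_n-\mu_{\rm crit}\sim\frac{K\,\mu_{\rm crit}^2}{\sqrt{1-\mu_{\rm crit}^2}}\;n^{-3/2}.$$

*Proof.* Consider $\mu\in(\mu_{\rm crit},1/2]$. If $\kappa>K$ and $n$ is large, Proposition 2 gives $V_n>0$ whenever $\theta_T\ge\kappa n^{-3/2}$.

If $\kappa<K$ and $n$ is large, then $V_n>0$ is impossible when $\theta_T\le\kappa n^{-3/2}$. Otherwise (5) would contradict Proposition 1 with the fixed radius 2. That proposition applies even if $R$ varies with $n$, since its proof does not involve $R$.

As $\theta_T$ is increasing in $\mu$, we conclude that $\theta_T(\mu_n)\sim Kn^{-3/2}$. Finally, $d\theta_T/d\mu=\sqrt{1-\mu^2}/\mu^2$. ∎

**Corollary 2.** *Fix an initial state below the barrier. There is $c>0$ such that, for all $n\ge1$ and $\Delta>0$, every $n$-look strategy with $t_k=k\Delta$ loses at least $c/n$.*

*Proof.* Suppose such a strategy guarantees a loss $\varepsilon$ below a sufficiently small constant. As in Case 1 of Theorem 2, $\rho(t_*)=1$ and $z(t_*)\le\varepsilon$. Fix a box $Q$ as in Proposition 1. The play must get from its boundary to within $\varepsilon$ of $E$, and $y,z$ have bounded derivatives in $Q$. Hence $t_*\ge c_1$ for a constant $c_1>0$.

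Let $t_k$ be the start of a leg containing $t_*$. Lemma 1 gives $t_*-t_k\le\varepsilon$, so $k\ge1$ and $n\Delta\ge c_1-\varepsilon$. On $[t_k,t_*]$ we have $\rho\ge1/2$ and $|\dot z|\le3$, so $z(t_k)\le4\varepsilon$. Lemma 1, applied to the preceding leg, gives $\Delta\le4\varepsilon$. Therefore $\varepsilon\ge c_1/(4n+1)$. ∎

## 4. Conclusion

The Focal Line strategy of [4] can be replaced by one that uses $n$ position measurements and takes at most $o(1)$ extra time. For deterministic strategies starting below the barrier, the unavoidable price is a miss asymptotic to $K_0n^{-3/2}$ at the antipodal point, or a loss asymptotic to $Kn^{-3/2}$ at the shore. In the strategies that attain these bounds, almost all looks are taken in a vanishing neighborhood of the antipodal point. This is why the constants do not depend on the speed ratio or the start.

The lower bounds use the fact that $M$ can predict each leg. Whether randomized paths and concealed look times improve the exponent for the *expected* separation remains open.
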